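\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the integral formula for Gaussian models\\ on a homogeneous graph with permutation symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graczyk, Ishi and Ko{\l}odziejek found a factorization of the normalizing constant of the Diaconis--Ylvisaker prior for Gaussian models that are Markov with respect to a homogeneous graph and invariant under a group of its automorphisms. We give a short, self-contained proof of their theorem. One linear substitution reduces the integral to its value at the identity matrix, and this substitution is found by maximizing a function on a matrix algebra defined by the graph. No representation theory, vertex ordering or Cholesky decomposition is needed. A five-vertex example illustrates the method.
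\end{abstract}

\noindent\textbf{Keywords:} colored graphical models; homogeneous graph; permutation symmetry; normalizing constant; matrix algebra

\section{Introduction}

Let $\G$ be a simple undirected graph on $\{1,\dots,p\}$. A centered Gaussian law on $\R^p$ belongs to the graphical model of $\G$ when its precision matrix $K$ has $K_{ij}=0$ for all distinct non-adjacent $i,j$. Given a subgroup $\Gamma\subset\mathrm{Aut}(\G)$, call a $p\times p$ matrix $K$ \emph{invariant} if $K_{\sigma(i)\sigma(j)}=K_{ij}$ for all $i,j$ and all $\sigma\in\Gamma$. Requiring the precision matrix to be invariant gives the RCOP models of H{\o}jsgaard and Lauritzen \cite{HL}. To compare such models by Bayesian methods, one has to evaluate a gamma-type integral over the cone of admissible precision matrices.

For complete graphs this was done in \cite{GIKM}. Graczyk, Ishi and Ko{\l}odziejek \cite{GIK} then obtained a formula for all \emph{homogeneous} graphs, that is, decomposable graphs with no induced path on four vertices. They conjugate the model into a block normal form, by a representation-theoretic argument that is omitted in \cite{GIK}, and then use a triangular group acting simply transitively on the resulting cone. More recently, Chojecki, Graczyk, Ishi and Ko{\l}odziejek \cite[Theorem 4.14]{CGIK} evaluated the integral for a wider class, which contains all decomposable RCOP models. Their method uses elimination orderings of color classes, Jordan frames and a generalized Cholesky decomposition.

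We prove the main theorem of \cite{GIK}, for every homogeneous graph and every $\Gamma$, without decomposing the space of precision matrices. The theorem needs only a matrix $T$ such that $x\mapsto TxT^\top$ preserves the cone and turns a given linear form into the trace. The second requirement is the first-order condition of a maximization problem, so $T$ exists by compactness. The group $\Gamma$ costs nothing extra, because products and transposes of invariant matrices are invariant. The homogeneity of the cone, which is the starting point in \cite{GIK}, comes out as a consequence.

Several ingredients are known. The description of homogeneous graphs by nested neighborhoods is classical; see Letac and Massam \cite{LM}. For trivial $\Gamma$, the invertible elements of our algebra form, up to transposition, the group $G^0$ of Draisma, Kuhnt and Zwiernik \cite{DKZ}. Matrix groups of this kind appear in Andersson and Perlman \cite{AP} and, combined with a finite symmetry group, in Andersson and Madsen \cite{AM}. The splitting $x=A+A^\top$ is standard in Vinberg's theory of homogeneous cones \cite{Vi}. Maximizing a determinant and differentiating at the maximum is the device of Lewis's lemma \cite{Le}, and Gaussian likelihoods are optimized over matrix groups by Am\'endola, Kohn, Reichenbach and Seigal \cite{AKRS}. The final substitution is the one used in \cite{GIK}. Our contribution is the observation that the extremal argument replaces all the structure theory preceding that substitution.

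\section{Main results}

We use the notation of \cite{GIK}. Let $\Z\subset\mathrm{Sym}(p,\R)$ be a linear subspace containing the identity matrix $I$. It carries the inner product $\ip{x}{y}=\tr xy$ and the associated Lebesgue measure $dx$. Write $\pi_\Z$ for the orthogonal projection onto $\Z$, and put
\[
\Pc_\Z:=\Z\cap\mathrm{Sym}^+(p,\R),\qquad
\Pc_\Z^*:=\bigl\{y\in\Z\,;\ \ip{x}{y}>0\text{ for all }x\in\overline{\Pc_\Z}\setminus\{0\}\bigr\}.
\]
Both are open convex cones in $\Z$. For $y\in\Pc_\Z^*$, let $\psi_\Z(y)$ be the point of $\Pc_\Z$ at which $e^{-\ip{x}{y}}\det x$ is largest, and set
\[
\delta_\Z(y):=(\det\psi_\Z(y))^{-1},\qquad
\varphi_\Z(y):=(\det S_\Z(y))^{1/2},
\]
where $S_\Z(y)\colon\Z\to\Z$ is the Hessian of $-\log\delta_\Z$ at $y$. For the spaces considered here, the existence, uniqueness and smoothness of $\psi_\Z$ are proved in Lemma~\ref{lem:functions}. For $\alpha\ge0$ let
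\[
\gamma_\Z(\alpha):=\int_{\Pc_\Z}e^{-\tr x}(\det x)^\alpha\,dx .
\]
This integral is finite, since $\tr x\ge\|x\|$ and $\det x\le\|x\|^p$ on $\Pc_\Z$.

Denote by $N_i$ the set consisting of the vertex $i$ and its neighbors in $\G$. Let $\Z_\G^\Gamma$ be the space of invariant symmetric matrices $x$ such that $x_{ij}=0$ whenever $j\notin N_i$.

\begin{Theorem}[{\cite[Theorem 1]{GIK}}]\label{thm:main}
Let $\G$ be a homogeneous graph, let $\Gamma$ be a subgroup of $\mathrm{Aut}(\G)$, and let $\Z=\Z_\G^\Gamma$. For all $y\in\Pc_\Z^*$ and $\alpha\ge0$,
\begin{equation}\label{eq:main}
\int_{\Pc_\Z}e^{-\ip{x}{y}}(\det x)^\alpha\,dx
=\gamma_\Z(\alpha)\,\varphi_\Z(y)\,\delta_\Z(y)^{-\alpha}.
\end{equation}
\end{Theorem}

The Diaconis--Ylvisaker prior with hyperparameters $\nu>2$ and $D\in\mathrm{Sym}^+(p,\R)$ has density proportional to $e^{-\tr(KD)/2}(\det K)^{(\nu-2)/2}$ on $\Pc_\Z$. Its normalizing constant is therefore \eqref{eq:main} with $y=\pi_\Z(D)/2$ and $\alpha=(\nu-2)/2$.

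The whole proof of Theorem~\ref{thm:main} is in Section~\ref{sec:proof}, and it uses only calculus and linear algebra. Section~\ref{sec:gamma} is a supplement that evaluates $\gamma_\Z(\alpha)$.

\section{Matrix algebras acting on the cone}\label{sec:proof}

Suppose that $\A\subset\mathrm{Mat}(p,\R)$ is a linear space that contains $I$ and satisfies:
\begin{itemize}
\item[(A1)] $TA\in\A$ for all $T,A\in\A$;
\item[(A2)] $TxT^\top\in\Z$ for all $T\in\A$ and $x\in\Z$;
\item[(A3)] $\Z=\{A+A^\top\,;\ A\in\A\}$.
\end{itemize}
If $T\in\A$ is an invertible matrix, then $\rho(T)x:=TxT^\top$ is an injective, hence bijective, linear map of $\Z$. Since $TxT^\top$ is positive definite exactly when $x$ is, $\rho(T)$ maps $\Pc_\Z$ onto itself.

\begin{Lemma}\label{lem:max}
For every $y\in\Pc_\Z^*$ there is an invertible matrix $T\in\A$ such that
\begin{equation}\label{eq:trace}
\ip{\rho(T)x}{y}=\tr x\qquad\text{for all }x\in\Z.
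\end{equation}
\end{Lemma}

\begin{proof}
For $0\ne T\in\A$, the matrix $TT^\top$ is a nonzero positive semidefinite element of $\Z$ by (A2), so it lies in $\overline{\Pc_\Z}\setminus\{0\}$. Thus $\ip{TT^\top}{y}$ is a positive definite quadratic form on $\A$, and the function
\[
F(T):=(\det T)^2\,e^{-\ip{TT^\top}{y}},\qquad T\in\A,
\]
tends to $0$ at infinity. As $F(I)>0$, it attains its maximum at some invertible $T$. Given $x\in\Z$, write $x=A+A^\top$ with $A\in\A$. The line $T(I+sA)$ lies in $\A$ by (A1), so
\[
0=\frac{d}{ds}\Big|_{s=0}\log F\bigl(T(I+sA)\bigr)
=2\tr A-\ip{T(A+A^\top)T^\top}{y}
=\tr x-\ip{\rho(T)x}{y}.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:functions}
The map $\psi_\Z$ is well defined and smooth on $\Pc_\Z^*$. For $y$ and $T$ as in Lemma~\ref{lem:max},
\[
\psi_\Z(y)=TT^\top,\qquad
\delta_\Z(y)=(\det T)^{-2},\qquad
\varphi_\Z(y)=|\det\rho(T)|.
\]
\end{Lemma}

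\begin{proof}
Write $\rho=\rho(T)$, and let $\rho^*$ be its adjoint on $\Z$. If $z\in\Pc_\Z$ has eigenvalues $\lambda_1,\dots,\lambda_p$ and $x=\rho z$, then \eqref{eq:trace} gives
\[
e^{-\ip{x}{y}}\det x=(\det T)^2\prod_{i=1}^p\lambda_ie^{-\lambda_i}.
\]
This is largest exactly when $z=I$, which gives $\psi_\Z(y)$ and $\delta_\Z(y)$.

The Hessian is computed as usual for a Legendre transform. The function $\log\det$ is concave on $\Pc_\Z$, with gradient $g(x)=\pi_\Z(x^{-1})$. So for every $y'\in\Pc_\Z^*$, the point $\psi_\Z(y')$ is the only solution of $g(x)=y'$ in $\Pc_\Z$. At $K=TT^\top$ we have, for $u,v\in\Z$,
\[
\ip{g'(K)u}{v}=-\tr(K^{-1}uK^{-1}v)=-\ip{\rho^{-1}u}{\rho^{-1}v},
\]
that is, $g'(K)=-(\rho\rho^*)^{-1}$. By the inverse function theorem, $\psi_\Z$ is smooth near $y$ and $\psi_\Z'(y)=-\rho\rho^*$. By the chain rule and \eqref{eq:trace}, the derivative of $-\log\delta_\Z=\log\det\psi_\Z$ at $y$ in the direction $u$ is
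\[
\ip{g(K)}{\psi_\Z'(y)u}=-\ip{y}{\rho\rho^*u}=-\ip{I}{\rho^*u}=-\ip{\psi_\Z(y)}{u}.
\]
Since $y$ was arbitrary, $-\log\delta_\Z$ has gradient $-\psi_\Z$ throughout $\Pc_\Z^*$. Hence $S_\Z(y)=\rho\rho^*$ and $\varphi_\Z(y)=|\det\rho|$.
\end{proof}

\begin{Theorem}\label{thm:abstract}
Under {\rm (A1)--(A3)}, formula \eqref{eq:main} is valid for all $y\in\Pc_\Z^*$ and $\alpha\ge0$.
\end{Theorem}

\begin{proof}
Take $T$ from Lemma~\ref{lem:max} and substitute $x=\rho(T)z$:
\[
\int_{\Pc_\Z}e^{-\ip{x}{y}}(\det x)^\alpha\,dx
=|\det\rho(T)|\,|\det T|^{2\alpha}\int_{\Pc_\Z}e^{-\tr z}(\det z)^\alpha\,dz .
\]
By Lemma~\ref{lem:functions}, the right side is $\varphi_\Z(y)\,\delta_\Z(y)^{-\alpha}\,\gamma_\Z(\alpha)$.
\end{proof}

It remains to find an algebra for the graphical model.

\begin{Theorem}\label{thm:graph}
Let $\G$, $\Gamma$ and $\Z$ be as in Theorem~\ref{thm:main}. Then {\rm (A1)--(A3)} hold for
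\[
\A:=\bigl\{T\in\mathrm{Mat}(p,\R)\,;\ T\text{ is invariant, and }T_{ij}=0\text{ unless }N_j\subseteq N_i\bigr\}.
\]
\end{Theorem}

\begin{proof}
Clearly $\A$ is a linear space containing $I$. Products and transposes of invariant matrices are invariant, so for (A1) and (A2) only the zero entries need checking. For (A1), this is the transitivity of inclusion.

For (A2), let $T,T'\in\A$ and $x\in\Z$. If $T_{ik}x_{kl}T'_{jl}\ne0$, then $l\in N_k\subseteq N_i$, and hence $i\in N_l\subseteq N_j$. Thus
\begin{equation}\label{eq:zeros}
(Tx{T'}^{\top})_{ij}=0\quad\text{unless }j\in N_i ,
\end{equation}
and (A2) is the case $T'=T$.

For (A3), note first that \emph{if $j\in N_i$, then one of $N_i,N_j$ contains the other}. Otherwise there are $k\in N_i\setminus N_j$ and $l\in N_j\setminus N_i$. The vertices $k,i,j,l$ are then distinct and induce a path or a $4$-cycle, and a homogeneous graph has neither. Now, for $x\in\Z$, put
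\[
A_{ij}:=\begin{cases}x_{ij}&\text{if }N_j\subsetneq N_i,\\ x_{ij}/2&\text{if }N_j=N_i,\\ 0&\text{otherwise.}\end{cases}
\]
Since $N_{\sigma(i)}=\sigma(N_i)$ for $\sigma\in\Gamma$, the matrix $A$ is invariant, so $A\in\A$. The nesting property gives $x=A+A^\top$. Conversely, $A+A^\top\in\Z$ for every $A\in\A$, because $N_j\subseteq N_i$ implies $j\in N_i$.
\end{proof}

Theorems~\ref{thm:abstract} and \ref{thm:graph} prove Theorem~\ref{thm:main}.

The argument also shows that the cone $\Pc_\Z$ is homogeneous. Indeed, for $x\in\Pc_\Z$ the matrix $y=\pi_\Z(x^{-1})$ lies in $\Pc_\Z^*$, and then $x=\psi_\Z(y)=\rho(T)I$.

\section{The gamma factor}\label{sec:gamma}

Theorem~\ref{thm:main} makes no claim about the value of $\gamma_\Z(\alpha)$, but model selection requires it. We recover the product formula of \cite[Theorem 2(i)]{GIK} directly for $\Z=\Z_\G^\Gamma$, by the standard Schur complement computation. The projections below play the role of the Jordan frames in \cite{CGIK}.

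Let $\A$ be as in Theorem~\ref{thm:graph}. Write $I=c_1+\dots+c_r$, where the $c_k\in\A$ are nonzero orthogonal projections with mutually orthogonal ranges, and each $c_k$ is supported on the rows and columns $i$ for which $|N_i|$ equals some number $d_k$. The diagonal indicator matrices of the level sets of $i\mapsto|N_i|$ give one such decomposition. Choose one with $r$ as large as possible, numbered so that $d_1\le\dots\le d_r$. Put $e_{r+1}:=0$ and
\[
e_k:=c_k+\dots+c_r,\qquad B_k:=e_{k+1}\Z c_k,\qquad n_k:=\operatorname{rank}c_k,\qquad q_k:=\dim B_k .
\]

\begin{Proposition}\label{prop:gamma}
With $\Gamma(\cdot)$ denoting Euler's gamma function,
\[
\gamma_\Z(\alpha)=\prod_{k=1}^r(2\pi)^{q_k/2}\,n_k^{-n_k\alpha-(q_k+1)/2}\,\Gamma\bigl(n_k\alpha+\tfrac{q_k}{2}+1\bigr).
\]
\end{Proposition}

\begin{proof}
Let $x\in\Z$ and $l\ge k$. If $(c_lxc_k)_{ij}\ne0$, then $j\in N_i$ by \eqref{eq:zeros}, and $|N_j|=d_k\le d_l=|N_i|$. The nesting property gives $N_j\subseteq N_i$. Hence $c_lxc_k\in\A$, and in particular $B_k\subset\A$. A spectral projection of $c_kxc_k$ for a nonzero eigenvalue is a polynomial in $c_kxc_k$, so it lies in $\A$. It must equal $c_k$, since otherwise it would split $c_k$ and increase $r$. Thus $c_k\Z c_k=\R c_k$.

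Consequently $\Z_k:=e_k\Z e_k\subset\Z$ is the orthogonal sum of $\R c_k$, $\{b+b^\top;\ b\in B_k\}$ and $\Z_{k+1}$. Regard $\Z_k$ as a space of symmetric operators on the range of $e_k$, and put $\gamma_k:=\gamma_{\Z_k}(\alpha)$, with $\gamma_{r+1}:=1$. By (A2), $bb^\top\in\Z_{k+1}$ for $b\in B_k$. So the positive definite elements of $\Z_k$ are uniquely written as
\[
x=tc_k+b+b^\top+t^{-1}bb^\top+z,\qquad t>0,\quad b\in B_k,\quad z\in\Pc_{\Z_{k+1}},
\]
where $b$ and $z$ are absent if $k=r$. With the Euclidean norm $|b|^2=\tr bb^\top$ on $B_k$,
\[
\det x=t^{n_k}\det z,\qquad \tr x=n_kt+|b|^2/t+\tr z,\qquad dx=n_k^{1/2}\,2^{q_k/2}\,dt\,db\,dz .
\]
Integration over $b$ and $z$ gives
\[
\gamma_k=\gamma_{k+1}\,n_k^{1/2}(2\pi)^{q_k/2}\int_0^\infty t^{n_k\alpha+q_k/2}e^{-n_kt}\,dt .
\]
The formula follows, since $\gamma_1=\gamma_\Z(\alpha)$.
\end{proof}

\section{Toy example}

Take the butterfly graph studied in \cite{GIK}, formed by the triangles $\{1,2,3\}$ and $\{3,4,5\}$, and let $\Gamma=\mathrm{Aut}(\G)$. Here $N_1=N_2$ and $N_4=N_5$ are proper subsets of $N_3$. The elements $y\in\Z$ and $T\in\A$ are
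\[
y=\begin{pmatrix}a&c&d&0&0\\ c&a&d&0&0\\ d&d&b&d&d\\ 0&0&d&a&c\\ 0&0&d&c&a\end{pmatrix},\qquad
T=\begin{pmatrix}s&t&0&0&0\\ t&s&0&0&0\\ v&v&w&v&v\\ 0&0&0&s&t\\ 0&0&0&t&s\end{pmatrix}.
\]
Let $y\in\Pc_\Z^*$, and put $\lambda=s-t$, $\mu=s+t$ and $m=(a+c)b-2d^2$. Then $\det T=\lambda^2\mu^2w$ and
\[
\ip{TT^\top}{y}=2(a-c)\lambda^2+\frac{2m}{b}\mu^2+4b\Bigl(v+\frac{d\mu}{b}\Bigr)^2+bw^2 .
\]
The function $F$ of Lemma~\ref{lem:max} is therefore largest when
\[
\lambda^2=\frac1{a-c},\qquad \mu^2=\frac bm,\qquad w^2=\frac1b,\qquad v=-\frac{d\mu}{b}.
\]
In the coordinates $(x_{11}-x_{12},\,x_{11}+x_{12},\,x_{13},\,x_{33})$ on $\Z$, the map $\rho(T)$ is triangular with diagonal $(\lambda^2,\mu^2,\mu w,w^2)$. Lemma~\ref{lem:functions} gives
\[
\delta_\Z(y)=(a-c)^2m^2/b,\qquad \varphi_\Z(y)=(a-c)^{-1}m^{-3/2}.
\]
In Proposition~\ref{prop:gamma}, take for $c_1,c_2,c_3$ the elements of $\A$ with $v=0$ and $(\lambda,\mu,w)$ equal to $(1,0,0)$, $(0,1,0)$ and $(0,0,1)$. Then $(n_1,n_2,n_3)=(2,2,1)$ and $(q_1,q_2,q_3)=(0,1,0)$, so
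\[
\gamma_\Z(\alpha)=(2\pi)^{1/2}\,2^{-4\alpha-3/2}\,\Gamma(2\alpha+1)\,\Gamma\bigl(2\alpha+\tfrac32\bigr)\,\Gamma(\alpha+1).
\]
All three expressions agree with those in \cite[Section 4]{GIK}.

\end{document}
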